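# Finite-Sample Confidence Intervals for the Generalization Error from $m\times2$ Cross Validation

Claude

*Autonomous unpublished manuscript*

**Repeated two-fold cross validation is a standard basis for deciding which of two learning algorithms has the smaller generalization error. The tests in use assume normality and conjectured correlations between folds, while tests that assume nothing are known to have little power. This letter assumes only that the loss is bounded and that replacing one training sample changes the true error of the fitted model by at most $\beta$. The classical confidence interval under this assumption has length of order $\beta\sqrt n+n^{-1/2}$. We prove that the spread of the fold estimates gives an interval that is valid for every $n$ and has length of order $\sigma+\beta+n^{-1/2}$, plus a term that vanishes as $m$ grows. Here $\sigma$ is the actual, unknown fluctuation of the true error. The spread must be measured by a moment of order greater than 2, and the sample variance just fails. For $m\times K$ cross validation the critical order is $K$. A lower bound for all black-box procedures shows that every term is necessary and identifies the optimal exponent of $m$. The proofs rest on an empirical form of McDiarmid's inequality. Finally, for small $m$, we give a variance estimator that is conservative for every algorithm.**

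## 1 Introduction

A comparison of learning algorithms concerns their errors averaged over training sets, and so requires an error bar that accounts for training randomness. Dietterich (1998) and Alpaydin (1999) built tests for this purpose from $5\times2$ cross validation, and Nadeau and Bengio (2003) proposed corrected variances for repeated splitting. Wang, Wang, Li, Yang, and Yang (2017) introduced block-regularized $m\times2$ cross validation ($m\times2$ BCV). They recommended the sample variance of its $2m$ hold-out estimates, which is conservative when two unknown correlations lie in a region suggested by simulation. None of these methods has a finite-sample coverage guarantee.

Much of the later theory is asymptotic. Austern and Zhou (2020), Bayle, Bayle, Janson, and Mackey (2020), and O'Connell and Speiser (2026) proved central limit theorems for cross validation under stability or related conditions. Bayle, Janson, and Mackey (2025) showed that such conditions can fail for the difference of two individually stable algorithms.

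Luo and Barber (2024) proved a general obstacle. If the data set is only a fixed multiple of the training size, no black-box test of the generalization error can have both a small level for all algorithms and high power. An average-case stability assumption does not help, unless it is so strong that the fitted models are essentially nonrandom.

Worst-case stability, in the sense of Bousquet and Elisseeff (2002), can often be proved from the definition of an algorithm. With stability $\beta$, the inequality of McDiarmid (1989) gives an interval of length $O(\beta\sqrt n+n^{-1/2})$. This is again informative only when the true error is forced to be essentially nonrandom. Feldman and Vondrák (2019) reduced $\beta\sqrt n$ to $\beta$, up to logarithms, for the error of one fitted model. Their result does not apply to the error of the algorithm, because the errors of different fitted models can really differ by $\beta\sqrt n$.

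A shorter interval must therefore learn the fluctuation from the data. The closest result we know is the empirical Bernstein bound of Maurer and Pontil (2018). It also requires a known bound on mixed second differences, of order $n^{-2}$ when $\beta$ is of order $n^{-1}$. Intervals built from subsample values (Hartigan, 1969; Kuchibhotla, Balakrishnan, & Wasserman, 2024) require symmetry or control of the median bias.

**Example 1.** A kernel machine with a bounded kernel, a Lipschitz convex training loss, and a penalty coefficient of order $n^{-1/2}$ has $\beta=O(n^{-1/2})$ for any Lipschitz evaluation loss in $[0,1]$ (Bousquet & Elisseeff, 2002). McDiarmid's interval does not shrink as $n$ grows. The interval constructed here, with enough replications, has expected length $O(n^{-1/2})$ whenever the true error fluctuates on that scale in third moment. It remains valid when the true error does not.

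Our main result is that, for every $r>2$, the $m\times2$ cross-validated estimator $\hat\mu$ of the generalization error $\mu$ satisfies

$$
|\hat\mu-\mu|\le C(r,\alpha)\Big(s_r+\beta+n^{-1/2}+\min\{1,\beta\sqrt n\}\,m^{-1/r}\Big)\tag{1.1}
$$

with probability at least $1-\alpha$. Here $s_r$ is the $r$th root of the $r$th absolute central moment of the hold-out estimates. The partitions may be random or balanced and block regularized. Thus worst-case stability removes the obstacle of Luo and Barber as soon as $\beta\to0$.

The key inequality is of reverse hypercontractive type (Borell, 1982; Mossel, Oleszkiewicz, & Sen, 2013). The general product-space inequality resamples coordinates from the population, whereas cross validation can only delete samples. For deletion, the inequality requires a slowly varying function. The idea of passing from a variance inequality to an exponential one for such functions is due to Bobkov and Ledoux (1997). Selecting one sample from each pair is the classical half-sample device (McCarthy, 1976), used in learning theory by Steinke and Zakynthinou (2020).

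Section 2 fixes the notation, and section 3 proves the key inequality. Section 4 constructs the intervals. Section 5 proves the lower bound and derives a rule for $m$. Section 6 treats small $m$, and section 7 concludes.

## 2 Notations and Definitions

The data $D_n=(z_1,\ldots,z_n)$ are i.i.d. from an unknown distribution $\mathcal P$. The number of folds $K\ge2$ divides $n$. We write $p=1-1/K$ and let $k=pn$ be the training size. The algorithm $\mathcal A$ is deterministic and ignores the order of its training samples. The loss $L$ takes values in $[0,1]$. All functions are measurable. For a symmetric function $f$ of $k$ samples and a $k$-subset $S\subset\{1,\ldots,n\}$, $f(S)$ denotes $f((z_i)_{i\in S})$.

**Definition 1.** *The true error of a fitted model, the generalization error, and the $r$th order fluctuation are*

$$
R(z_1,\ldots,z_k)=E_zL(\mathcal A(z_1,\ldots,z_k),z),\qquad \mu=ER,\qquad \sigma_r=(E|R-\mu|^r)^{1/r}.
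$$

**Definition 2.** *A function has differences at most $\beta$ if replacing any one argument changes its value by at most $\beta$. For $0<\beta\le1$, the problem $(\mathcal A,\mathcal P)$ is $\beta$-stable if $R$ has differences at most $\beta$. We set*

$$B=\min\{1,\beta\sqrt{2k}\}.$$

**Remark 1.** The target $\mu$ refers to training size $k$ and is the expectation of the cross-validated estimator. Uniform stability under replacement implies definition 2 for every $\mathcal P$. To compare two algorithms with losses $L_1,L_2$ and stabilities $\beta_1,\beta_2$, use the loss $(1+L_1-L_2)/2$ and $\beta=(\beta_1+\beta_2)/2$.

**Definition 3.** *A partition set is a possibly random list $S_1,\ldots,S_M$ of training index sets of size $k$, independent of $D_n$. For numbers $x_1,\ldots,x_M$, put*

$$\langle x\rangle=\frac1M\sum_ax_a,\qquad |x|_r=\langle|x|^r\rangle^{1/r}.$$

*For $\delta>0$, the partition set is $\delta$-regular if, for every real function $h$ on $k$-subsets,*

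$$
E\langle h(S_a)\rangle=\overline h,\qquad \mathrm{Var}\langle h(S_a)\rangle\le\delta\,\overline{h^2},
$$

*where the bar denotes the average over all $k$-subsets.*

In $m\times K$ cross validation, $M=mK$. In the balanced $m\times2$ BCV of Wang et al. (2017), training sets from different partitions share exactly $n/4$ samples.

**Lemma 1.** *A set of $m$ independent, uniformly random $K$-fold partitions is $(1/m)$-regular. A balanced $m\times2$ BCV, applied after a uniformly random relabeling of the samples, is $(6/m)$-regular.*

The proof is in the appendix.

**Definition 4.** *The hold-out estimates, the cross-validated estimator, and the $r$th order spread are*

$$
H_a=\frac Kn\sum_{j\notin S_a}L(\mathcal A(S_a),z_j),\qquad \hat\mu=\langle H\rangle,\qquad s_r=|H-\hat\mu|_r .
$$

For $K=2$, $s_2^2$ is the variance estimator recommended by Wang et al. (2017). We write $R_a=R(S_a)$ and $\xi_a=H_a-R_a$. Conditioning on the training set and applying the lemma of Hoeffding (1963) gives

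$$
Ee^{\lambda\xi_a}\le e^{K\lambda^2/(8n)},\qquad\lambda\in\mathbb R.\tag{2.1}
$$

**Remark 2.** All our negative results use $z=(x,y)\in[0,1]\times\{0,1\}$, absolute loss, and algorithms that output a constant prediction in $[0,1]$. When $y=0$ almost surely, both $R_a$ and $H_a$ equal that prediction. We will use the following case of the inequality of Serfling (1974). For fixed $x_1,\ldots,x_n\in\{0,1\}$ with mean $\bar x$, a uniform $k$-subset $S$, and $u>0$,

$$
P\Big(\sum_{i\in S}x_i-k\bar x\ge \frac{u\sqrt k}{2}\Big)\le\exp\Big(-\frac{u^2}{2(1/K+1/n)}\Big).\tag{2.2}
$$

## 3 Theoretical Analysis of Averages over Training Sets

Markov's inequality prevents the average of a positive statistic over training sets from being much larger than its population value. A confidence interval needs a guarantee in the other direction, so that the observed folds cannot all miss an important part of the distribution.

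For $Y>0$, let $\|Y\|_t=(EY^t)^{1/t}$ when $t>0$, and let $\|Y\|_0=\exp(E\log Y)$. We call $(t,q,\varepsilon)$ *admissible* if $t\ge0$, $q>0$, $\varepsilon>0$, and

$$
p(1+q)e^{(K-1)\varepsilon}\le1-t.\tag{3.1}
$$

Admissible $q$ and $\varepsilon$ exist exactly when $t<1/K$. Since $p\ge1/2$, they always satisfy $q\le1$.

**Lemma 2.** *Let $(t,q,\varepsilon)$ be admissible. Let $Y$ be a positive function of $K-1$ samples with $\sup Y/\inf Y\le e^{(K-1)\varepsilon}$. Given $K$ i.i.d. samples, let $Y_u$ be the value of $Y$ when the $u$th is deleted, and let $\bar Y=K^{-1}\sum_uY_u$. Then*

$$E\bar Y^{-q}\le\|Y\|_t^{-q}.$$

**Proof.** Normalize so that $EY=1$. Put $v=\mathrm{Var}\,Y$, $y_-=\inf Y\le1$, and $y_+=\sup Y\ge1$. In the Hoeffding decomposition, a nonempty set of samples contributes to at most $K-1$ of the $Y_u$. The Cauchy–Schwarz inequality on each component gives the classical bound $\mathrm{Var}\,\bar Y\le pv$ (Efron & Stein, 1981).

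Taylor's formula gives

$$
y^s=1+s(y-1)+s(s-1)(y-1)^2I_s(y),\qquad I_s(y)=\int_0^1(1-w)\{1+w(y-1)\}^{s-2}dw,
$$

and $\log y=y-1-(y-1)^2I_0(y)$. For fixed $y$, $I_s(y)$ is monotone in $s$, with $I_{-1}(y)=1/(2y)$ and $I_2(y)=1/2$. Hence

$$
\frac1{2y_+}\le I_s(y)\le\frac1{2y_-}\qquad(-1\le s\le2,\ \ y_-\le y\le y_+).
$$

Taking expectations and using $\log(1+x)\le x$, we obtain

$$
\frac1q\log E\bar Y^{-q}\le\frac{(1+q)pv}{2y_-},\qquad \log\|Y\|_t\le-\frac{(1-t)v}{2y_+}.
$$

By equation 3.1, the two right-hand sides have a nonpositive sum. ∎

**Theorem 1.** *Let $(t,q,\varepsilon)$ be admissible. Let $g$ be a positive symmetric function of $k$ samples such that $\log g$ has differences at most $\varepsilon$. Then $V=\binom nk^{-1}\sum_Sg(S)$ satisfies*

$$
EV^{-q}\le\|g\|_t^{-q}.\tag{3.2}
$$

**Proof.** Divide the samples into $J=n/K$ consecutive groups of size $K$. Let $x_j(u)$ be the block of $K-1$ samples left when the $u$th member of group $j$ is deleted. For $0\le j\le J$, define

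$$
g_j(x_1,\ldots,x_j)=\|g(x_1,\ldots,x_j,\,\cdot\,)\|_t,
$$

where the norm is taken over $J-j$ fresh independent blocks. Put

$$
V_j=K^{-j}\sum_{u_1,\ldots,u_j}g_j(x_1(u_1),\ldots,x_j(u_j)),
$$

so that $V_0=\|g\|_t$.

Condition on the first $j-1$ groups and fix a prefix $\mathbf u=(u_1,\ldots,u_{j-1})$. As a function of its last block, $g_j$ satisfies the ratio condition of lemma 2, because pointwise ratio bounds are preserved by $\|\cdot\|_t$. Its $t$-norm over that block is $g_{j-1}$. Therefore

$$
U_{\mathbf u}=\frac{K^{-1}\sum_ug_j(x_1(u_1),\ldots,x_{j-1}(u_{j-1}),x_j(u))}{g_{j-1}(x_1(u_1),\ldots,x_{j-1}(u_{j-1}))}
$$

satisfies $EU_{\mathbf u}^{-q}\le1$ conditionally.

We have $V_j=V_{j-1}\sum_{\mathbf u}w_{\mathbf u}U_{\mathbf u}$, where the weights $w_{\mathbf u}$ are proportional to the denominators above. They sum to one and depend only on the first $j-1$ groups. Convexity of $x^{-q}$ gives

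$$
EV_j^{-q}\le E\Big[V_{j-1}^{-q}\sum_{\mathbf u}w_{\mathbf u}U_{\mathbf u}^{-q}\Big]\le EV_{j-1}^{-q}.
$$

Thus $EV_J^{-q}\le\|g\|_t^{-q}$. Finally, $V$ is the average of $V_J$ over all permutations of the data. Each permuted version has the same law, so convexity gives equation 3.2. ∎

Take $K=2$, $t=0$, and $g=e^{\lambda f}$. Markov's inequality then gives an empirical McDiarmid inequality, which applies to statistics of any kind.

**Corollary 1.** *Let $f$ be a symmetric function of $n/2$ samples with differences at most $\beta$, and let $0<\lambda<(\log2)/\beta$. With probability at least $1-\alpha$,*

$$
Ef\le\frac1\lambda\log\bigg[\binom n{n/2}^{-1}\sum_Se^{\lambda f(S)}\bigg]+\frac{\log(1/\alpha)}{(2e^{-\lambda\beta}-1)\lambda}.\tag{3.3}
$$

**Remark 3.** If $f$ is the mean of bounded samples with variance $v$, its values over halves are approximately normal with mean $\bar z$ and variance $v/n$. The best $\lambda$ makes the bound approximately $\bar z+\sqrt{2v\log(1/\alpha)/n}$. This is the leading term of Bernstein's inequality for all $n$ samples, with the same constant.

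We now replace the exhaustive average by a partition set. The price is a term for the tail that a limited number of fits may miss.

**Theorem 2.** *Let $(t,q,\varepsilon)$ be admissible with $t>0$, and let the partition set be $\delta$-regular. Let $f$ be a symmetric function of $k$ samples with differences at most $\beta$ and values in an interval of length one. Let $\varphi:\mathbb R\to(0,\infty)$ be nondecreasing, with $\varphi^t$ convex and $\log\varphi$ Lipschitz with constant $\varepsilon/\beta$. For $0<\alpha<1$, put*

$$\kappa=\tfrac12\alpha^{1/q},\qquad\pi=(2\delta/\kappa)^t.$$

*If $\pi\le1/2$, then*

$$
P\big(\langle\varphi(f(S_a))\rangle<\kappa\,\varphi(Ef-\pi B)\big)\le\alpha.\tag{3.4}
$$

**Proof.** We first choose a deterministic truncation level. Let $c=\kappa/(2\delta)=\pi^{-1/t}>1$. The ratio $\varphi(\tau)/\|\varphi(f\wedge\tau)\|_t$ is continuous in $\tau$ and equals one at $\tau=\inf f$. If it is at most $c$ at $\tau=\sup f$, take that value of $\tau$. Otherwise take a value between $\inf f$ and $\sup f$ at which it equals $c$.

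Put $g=\varphi(f\wedge\tau)$ and $G=\|g\|_t$. In both cases,

$$g\le cG,\qquad P(f>\tau)\le\pi.$$

In the second case, the probability bound follows from $G^t\ge\varphi(\tau)^tP(f>\tau)$.

Next we bound the mean of $y=(f-\tau)_+$. Since $y\le1$, we have $Ey\le\pi$. Let $y^{(i)}$ be the value of $y$ after sample $i$ is redrawn. The Efron–Stein inequality gives

$$\mathrm{Var}\,y\le\sum_iE(y-y^{(i)})_+^2\le k\beta^2\pi.$$

By the Cauchy–Schwarz inequality,

$$(Ey)^2\le\pi Ey^2\le k\beta^2\pi^2+\tfrac12(Ey)^2.$$

Hence $Ey\le\pi B$. Jensen's inequality for $\varphi^t$ now yields

$$G\ge\varphi(E(f\wedge\tau))\ge\varphi(Ef-\pi B).$$

It remains to show that $P(\langle g(S_a)\rangle<\kappa G)\le\alpha$. Given $D_n$, this average has mean $V$, as in theorem 1, and variance at most $\delta cGV=\kappa GV/2$. When $V\ge2\kappa G$, Chebyshev's inequality bounds the probability that it falls below $V/2$ by $2\kappa G/V$. In all cases, therefore,

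$$
P(\langle g(S_a)\rangle<\kappa G\mid D_n)\le\min\{1,2\kappa G/V\}\le(2\kappa G/V)^q.
$$

The function $\log g$ has differences at most $\varepsilon$. By theorem 1, the expectation of the last expression is at most $(2\kappa)^q=\alpha$. ∎

## 4 Construction of Confidence Intervals for $\mu$

The next theorem is the main result. With $K=2$ and lemma 1, it gives equation 1.1.

**Theorem 3.**

*i. Let $r>K$ and $0<\alpha<1$. There is a constant $C=C(K,r,\alpha)$ such that, for every $n$, every $\beta$-stable problem, and every $\delta$-regular partition set,*

$$
P\Big(|\hat\mu-\mu|\le C\big(s_r+\beta+n^{-1/2}+B\delta^{1/r}\big)\Big)\ge1-\alpha.\tag{4.1}
$$

*Moreover, $Es_r\le2\sigma_r+Cn^{-1/2}$.*

*ii. Let $1\le r\le K$ and $\alpha<1/2$. Then no constant makes equation 4.1 valid, even along a sequence of partition sets with $\delta\to0$.*

**Proof of part i.** Below, $C$ denotes constants depending only on $K$, $r$, and $\alpha$. Put $t=1/r<1/K$, and fix admissible $q$ and $\varepsilon$. Let $\kappa$ and $\pi$ be as in theorem 2 at level $\alpha'=\alpha/5$. Define

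$$\bar R=\langle R_a\rangle,\qquad d=|R_a-\bar R|_r,\qquad b=\beta+\pi B\le C(\beta+B\delta^{1/r}).$$

By equation 2.1, $E|\xi|_r\le Cn^{-1/2}$. Together with $s_r\le2|R_a-\mu|_r+2|\xi|_r$ and Jensen's inequality, this proves the bound on $Es_r$. It also shows that $|\xi|_r\le Cn^{-1/2}$ outside an event of probability $\alpha'$. In that case,

$$|\hat\mu-\bar R|\le Cn^{-1/2},\qquad d\le s_r+Cn^{-1/2}.$$

It therefore suffices to prove that, with probability at least $1-4\alpha'$,

$$
|\bar R-\mu|\le C(d+b).\tag{4.2}
$$

Suppose first that $\pi>1/2$. The Efron–Stein inequality and $0\le R\le1$ give

$$E(\bar R-\mu)^2\le\mathrm{Var}\,R\le B^2\le4b^2,$$

and Chebyshev's inequality proves equation 4.2. We may thus assume that $\pi\le1/2$. Let $\theta$ be a median of $R$.

*Step 1: $\bar R$ is close to $\theta$.* Put $\lambda=\varepsilon/b$, and define $w$ by

$$\lambda w=2\varepsilon+2\log(2/\kappa).$$

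Then $\lambda w\le C$ and $w\le Cb$. The function $f=\min\{\theta,\max\{R,\theta-w\}\}$ has mean at least $\theta-w/2$. Apply theorem 2 to $f$ with $\varphi(x)=e^{\lambda(x-\theta+w)}$. With probability at least $1-\alpha'$,

$$
\big\langle e^{\lambda(f(S_a)-\theta+w)}\big\rangle\ge\kappa e^{\lambda w/2-\lambda\pi B}\ge2.
$$

A term of this average equals one if $R_a\le\theta-w$, and is at most $e^{\lambda w}$ otherwise. Hence a fraction at least $e^{-\lambda w}$ of the $R_a$ exceed $\theta-w$. This implies

$$d^r\ge e^{-\lambda w}(\theta-w-\bar R)_+^r,$$

so $\theta-\bar R\le C(d+b)$. The same argument for $1-R$ shows that, with probability at least $1-2\alpha'$,

$$
|\bar R-\theta|\le C(d+b).\tag{4.3}
$$

*Step 2: $\theta$ is close to $\mu$.* Let

$$\varphi(x)=\{(x-\theta)_++r\beta/\varepsilon\}^r.$$

Then $\varphi^t$ is convex, and $\log\varphi$ has Lipschitz constant $\varepsilon/\beta$. Apply theorem 2 to $f=R$ and use Minkowski's inequality. With probability at least $1-\alpha'$,

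$$
\kappa^{1/r}(\mu-\pi B-\theta)\le\langle\varphi(R_a)\rangle^{1/r}\le d+|\bar R-\theta|+r\beta/\varepsilon.
$$

Applying this also to $1-R$, and combining both bounds with equation 4.3, proves equation 4.2. ∎

**Proof of part ii.** In the setting of remark 2, let $x$ be a fair bit and $y=0$. For a fixed $u\ge1$, let the algorithm predict

$$
\min\Big\{1,\Big(k^{-1/2}\sum_{i\in S}(2x_i-1)-u\Big)_+\Big\}.
$$

This problem is $\beta$-stable with $\beta=2/\sqrt k$. As $n\to\infty$, all terms in the radius except $s_r$ tend to zero. With $\Phi$ the standard normal distribution function, the central limit theorem gives

$$
\lim\mu\ge u^{-1}\{1-\Phi(u+1/u)\}\ge c\,u^{-2}e^{-u^2/2}
$$

for an absolute constant $c>0$.

Choose $x_0>0$ with $\Phi(-x_0)>\alpha$, and put $\eta=\exp\{-(u+\sqrt p\,x_0)^2/2\}$. The event $\sqrt n(2\bar x-1)\le-x_0$ has limiting probability $\Phi(-x_0)$. On this event, equation 2.2 bounds the fraction of all $k$-subsets with a nonzero prediction by $\eta^K+o(1)$. Since $\delta\to0$, it follows that $|H|_K\le\eta+o_P(1)$ there. Consequently,

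$$\hat\mu\le\eta+o_P(1),\qquad s_r\le s_K\le2\eta+o_P(1).$$

Given $C$, choose $u$ so large that $cu^{-2}e^{-u^2/2}>(2C+1)\eta$. Then the interval misses $\mu$ with probability greater than $\alpha$ for all large $n$. ∎

**Remark 4.** For $m\times2$ cross validation, the sample variance is exactly at the critical order. No fixed multiple of it works for all stable algorithms, but the third absolute moment of the same hold-out estimates does.

The constant in theorem 3 can be computed from the proof, but it is large. Exponential moments give explicit constants. Define

$$\psi_\lambda(x)=\lambda^{-1}\log\langle e^{\lambda x}\rangle.$$

**Theorem 4.** *Consider a $\beta$-stable problem, and fix $\lambda>0$ and $0<\alpha<1$.*

*i. If the partition set lists every $k$-subset once and $(0,q,\lambda\beta)$ is admissible, then with probability at least $1-\alpha$,*

$$
\mu\le\psi_\lambda(H)+\frac{\log(1/\alpha)}{q\lambda}+\sqrt{\frac{K(1+1/q)\log(1/\alpha)}{2n}}.
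$$

*ii. Let the partition set be $\delta$-regular, and let $(t,q,\lambda\beta)$ be admissible with $t>0$. Put $\Lambda=q^{-1}\log(2/\alpha)+\log2$, and suppose that $\pi=(2\delta e^\Lambda)^t\le1/2$. Then with probability at least $1-\alpha$,*

$$
\mu\le\psi_\lambda(H)+\frac\Lambda\lambda+\sqrt{\frac{K\{\Lambda+\log(2/\alpha)\}}{2n}}+\pi B.
$$

*Lower bounds follow by replacing $L$ with $1-L$.*

**Proof.** For $\nu>0$, define $\lambda_0\le\lambda$ by $1/\lambda_0=1/\lambda+1/\nu$. Hölder's inequality gives $\psi_{\lambda_0}(R_a)\le\psi_\lambda(H)+\psi_\nu(-\xi)$. Therefore

$$
\mu\le\psi_\lambda(H)+\frac{K\nu}{8n}+X+Y,
$$

where

$$
X=\mu-\psi_{\lambda_0}(R_a),\qquad Y=\psi_\nu(-\xi)-\frac{K\nu}{8n}.
$$

Equation 2.1 gives $Ee^{\nu Y}\le1$.

In part i, theorem 1 gives $Ee^{q\lambda_0X}\le1$. By Hölder's inequality, $Ee^{\gamma(X+Y)}\le1$ when $1/\gamma=1/(q\lambda_0)+1/\nu$. Thus $X+Y\le\gamma^{-1}\log(1/\alpha)$ with probability at least $1-\alpha$.

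In part ii, theorem 2 at level $\alpha/2$, with $\varphi(x)=e^{\lambda_0x}$, gives $X\le\Lambda/\lambda_0+\pi B$. Markov's inequality gives $Y\le\nu^{-1}\log(2/\alpha)$ outside another event of probability $\alpha/2$.

In each case, the deterministic choice of $\nu$ that minimizes the bound gives the stated inequality. ∎

## 5 Selection of $m$

Wang et al. (2017) chose $m$ by the reduction in variance that one more replication brings. Coverage imposes a different requirement, which we now show cannot be avoided by any other use of the fits.

**Definition 5.** *A black-box procedure with $M$ fits receives $D_n$ and calls $\mathcal A$ at most $M$ times. It may choose the finite training lists randomly and adaptively, and may include repeated or synthetic samples. It sees each fitted model completely and returns an interval. It is honest if the interval contains $\mu$ with probability at least $1-\alpha$ for every $\beta$-stable problem.*

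**Theorem 5.** *There are $c>0$ and $n_0$, depending only on $K$, with the following property. Let $\alpha\le1/10$, $n\ge n_0$, $M\ge1$, and $0\le\sigma\le B$. In the setting of remark 2, every honest procedure with $M$ fits has expected length at least*

$$
c\Big(\sigma+\beta+n^{-1/2}+\frac{B\,M^{-1/K}}{\log(4M)}\Big)\tag{5.1}
$$

*at some $\beta$-stable problem with $\sigma_r\le\sigma$ for every $r\ge1$.*

**Proof.** It suffices to obtain each term separately. We compare a baseline problem with a possibly random $\beta$-stable alternative whose generalization error is larger by at least $\Delta$. Suppose that the two runs can be coupled to return the same interval with probability at least $1/4$. The baseline interval then contains both errors with probability at least $1/4-2\alpha\ge1/20$. Its expected length is therefore at least $\Delta/20$.

Let $\mathcal A_0$ always predict zero. All algorithms below predict zero on lists whose length is not $k$.

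*The terms $n^{-1/2}$ and $\sigma$.* By Pinsker's inequality, $n$ Bernoulli variables with mean $1/2$ and $n$ with mean $1/2+1/(4\sqrt n)$ can be coupled to agree with probability at least $1/2$. Using these laws for $y$, with algorithm $\mathcal A_0$, gives $\Delta=1/(4\sqrt n)$ and $\sigma_r=0$.

Next use the same laws for $x$, take $y=0$, and predict

$$
\frac\sigma2\min\Big\{1,\;k^{-1/2}\Big(\sum_{i\in S}x_i-\frac k2\Big)_+\Big\}.
$$

The differences are at most $\sigma/(2\sqrt k)\le\beta$, and $\sigma_r\le\sigma$. The central limit theorem gives $\Delta\ge c\sigma$ for $n\ge n_0$.

For the other two terms, the baseline is $\mathcal A_0$ with $x$ uniform on $[0,1]$ and $y=0$.

*The term $\beta$.* We use a hidden point, as in Luo and Barber (2024). Draw $x^*$ uniformly. The alternative distribution gives $x^*$ probability $1/n$ and is otherwise uniform. The alternative algorithm predicts $\beta$ if its list contains $x^*$, and zero otherwise.

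The two data sets can be made equal with probability $(1-1/n)^n\ge1/4$. The baseline run is independent of $x^*$, so almost surely it never submits that point. The runs therefore agree whenever the data agree. Here

$$\Delta=\beta\{1-(1-1/n)^k\}\ge\beta/3.$$

*The last term.* We may assume that $M\le(2k)^{K/2}$, since otherwise $BM^{-1/K}\le\beta$. Define

$$u^2=2(1/K+1/n)\log(4M),\qquad \beta'=B/\sqrt{2k}\le\beta.$$

Draw $N$ independent uniform *marked points* $x_1^*,\ldots,x_N^*$. The alternative distribution draws $x$ from the uniform law or from the marked points, each with probability $1/2$. With $T$ the number of distinct marked points in its list, the alternative algorithm predicts

$$\min\{1,\ \beta'(T-k/2-u\sqrt k/2)_+\}.$$

To couple the runs, start with the baseline data $x_1,\ldots,x_n$. Independently draw fair bits $\eta_i$ and uniform indices $I_i\in\{1,\ldots,N\}$. If the $I_i$ are distinct, set $x^*_{I_i}=x_i$ whenever $\eta_i=1$ and draw the other marked points afresh. Otherwise draw all marked points afresh. The $i$th alternative observation is $x^*_{I_i}$ if $\eta_i=1$, and $x_i$ if not. This construction has the required law, and the data sets agree with probability at least $1-n^2/N$.

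The baseline run is independent of the bits, and almost surely it submits no freshly drawn marked point. Each of its lists of length $k$ contains at most $k$ data points. Enlarge their indices to a $k$-subset $S$, so that $T\le\sum_{i\in S}\eta_i$.

With probability at least $1/2$, we have $\sum_i\eta_i\le n/2$. Condition on such a total and on the baseline run. By exchangeability of the bits and equation 2.2, the alternative algorithm makes a nonzero prediction on any given list with probability at most $1/(4M)$. If the data agree and it predicts zero on all the lists, the two runs coincide. Their probability of agreement is thus at least $3/8-n^2/N$.

On a fresh training set, $T$ equals a binomial $(k,1/2)$ variable $T'$ except with probability at most $k^2/N$. Hence we may take

$$
\Delta=\min\Big\{1,\frac{\beta'\sqrt k}{2u}\Big\}\Big[P\Big(T'\ge\frac k2+\Big(u+\frac1u\Big)\frac{\sqrt k}2\Big)-\frac{k^2}N\Big].
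$$

The number $u$ is bounded below by a positive constant and is $O(\sqrt{\log n})$. The ratio of the standardized binomial tail to the normal tail tends to one uniformly for nonnegative arguments up to any $o(k^{1/6})$ (Feller, 1968, chapter VII). The probability in the bracket is therefore at least $cu^{-1}e^{-u^2/2}$. For sufficiently large $N$, the runs agree with probability at least $1/4$, and

$$\Delta\ge cBu^{-2}e^{-u^2/2}\ge c'BM^{-1/K}/\log(4M).\qquad∎$$

The first three terms of equation 5.1 match theorem 3. The exponent in the last term is approached as $r$ decreases to $K$. Combining the two theorems gives a rule for $m$.

**Corollary 2.** *Let $\alpha\le1/10$ and $n^{-1}\le\beta\le n^{-1/2}$. For any $r>K$, taking $m\ge(\beta n)^r$ random replications gives an honest interval of expected length $O(n^{-1/2})$ whenever $\sigma_r=O(n^{-1/2})$. Conversely, an honest procedure with expected length $O(n^{-1/2})$ on all problems with $\sigma_r=0$ must satisfy $M^{1/K}\log(4M)\ge c\beta n$ for large $n$ and some $c>0$.*

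A bounded number of replications thus suffices at $\beta\asymp1/n$. When $\beta n\to\infty$, the required number is $(\beta n)^{K+o(1)}$. Two folds give the smallest exponent, although they also target the smallest training size.

## 6 Estimation of $\mathrm{Var}(\hat\mu)$ for Small $m$

By theorem 5, a fixed number of fits cannot improve the order of McDiarmid's interval without further assumptions. The block structure of $m\times2$ BCV still permits a variance estimator that needs neither stability nor a condition on correlations.

Let the $m$ partitions come from a saturated two-level orthogonal array on $N=m+1\ge4$ blocks of equal size, as in Wang et al. (2017). For a training half $S$ and a block $c$ outside it, let $L(S,c)$ be the mean loss of $\mathcal A(S)$ on that block. Let $\hat\mu_{-c}$ be the average of all $L(S,c')$ that use block $c$ in neither role, and put

$$
\widehat{\mathrm{Var}}=\frac{N-1}N\sum_{c=1}^N(\hat\mu_{-c}-\hat\mu)^2.
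$$

This is a balanced form of the jackknife-after-bootstrap of Efron (1992). It needs no additional fits.

**Theorem 6.** *For every algorithm and distribution, $E\widehat{\mathrm{Var}}\ge\mathrm{Var}(\hat\mu)$. Suppose also that $m$ is fixed and, as $n\to\infty$,*

$$
L(S,c)=\mu+\frac1k\sum_{i\in S}a(z_i)+\frac Nn\sum_{j\in c}b(z_j)+o_P(n^{-1/2}),
$$

*where $a$ and $b$ are centered and square integrable, and $\mathrm{Var}(a+b)>0$. Then $(\hat\mu-\mu)/\widehat{\mathrm{Var}}^{1/2}$ converges in law to Student's $t$ with $m$ degrees of freedom.*

**Proof.** Each $L(S,c')$ occurs in $N/2-1$ of the $\hat\mu_{-c}$, so their average is $\hat\mu$. Following Efron and Stein (1981), take Hoeffding decompositions with respect to the blocks. Fix a nonempty set of blocks, and let $g_c$ be the corresponding component of $\hat\mu_{-c}$. The average $\bar g$ of the $g_c$ is the component of $\hat\mu$. At least one $g_c$ is zero, because $\hat\mu_{-c}$ does not depend on block $c$. Hence

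$$\sum_c(g_c-\bar g)^2\ge\bar g^2+\frac{\bar g^2}{N-1}=\frac N{N-1}\bar g^2.$$

Taking expectations and summing over components proves the first claim.

Two distinct rows of the array agree in $N/2-1$ columns and differ in $N/2$. Thus $\hat\mu_{-c}$ weights the remaining blocks equally, both in training and in testing. With $W_d$ the mean of $a+b$ on block $d$,

$$\hat\mu_{-c}=\m+\frac1{N-1}\sum_{d\ne c}W_d+o_P(n^{-1/2}).$$

The statistic is therefore asymptotically the ordinary $t$-statistic of the independent, asymptotically normal variables $W_1,\ldots,W_N$. ∎

## 7 Conclusion

For a bounded loss, worst-case stability is enough for repeated cross validation to certify the generalization error of an algorithm at every sample size. The interval adapts to the actual fluctuation of the true error. The stability constant enters as $\beta$ rather than $\beta\sqrt n$ once there are enough replications. The number of folds determines both the moment of the fold estimates that must be used and the exponent of the number of fits required.

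Several limitations remain. A bound on $\beta$ must be known, and the target is the error at the training size $k$. Our constants for finite $m$ are too large for the small values of $m$ common in practice. The upper and lower bounds agree in the exponent of $m$ but not in subpolynomial factors. It is open whether an interval can be honest at every $n$ and also asymptotically as short as the normal interval in regular problems.

## Appendix: Proof of Lemma 1

In both designs each training set is uniformly distributed, which gives the required mean. The average of $h$ over the training sets of one partition has variance at most $\overline{h^2}$. Independence of the partitions proves the first claim.

For balanced $m\times2$ BCV, $k=n/2$ is even. The sign vectors of the partitions are orthogonal to each other and to the constant vector, so $m\le2k-1$. If $k=2$, then $6/m\ge1$ and there is nothing more to prove. Assume that $k\ge4$.

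After random relabeling, two training sets from different partitions form a uniform pair $(S,S')$ with $|S\cap S'|=k/2$. Consider the operator $h\mapsto E[h(S')\mid S]$, which commutes with permutations. Write $x_i$ for the indicator of $i\in S$. The functions on $k$-subsets split into orthogonal spaces $U_0,\ldots,U_k$, on each of which every such operator is scalar. The space $U_j$ is spanned by the products $\prod_{i\le j}(x_{a_i}-x_{b_i})$ with distinct indices (Filmus, 2016).

Evaluate one such product at a set $S$ that contains every $a_i$ and no $b_i$. The eigenvalue on $U_j$ is then

$$
\theta_j=2^{-j}\sum_{l=0}^j\binom jl(-1)^{j-l}e_le_{j-l},
$$

where $e_l$ is the expected product of $l$ coordinates of a uniform balanced sign vector of length $k$.

Comparing coefficients in $(1-x^2)^{k/2}$ shows that $e_l=0$ for odd $l$, and that $|e_l|=\binom{k/2}{l/2}/\binom kl$ for even $l$. For even $l$, it follows that

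$$|e_l|=|e_{k-l}|,\qquad \frac{|e_{l+2}|}{|e_l|}=\frac{l+1}{k-l-1}.$$

Hence $|e_l|\le1/(k-1)$ for $0<l<k$. For $j\ge1$, every term of $\theta_j$ contains such a factor, except for two terms when $j=k$. Thus

$$|\theta_j|\le\frac1{k-1}+2^{1-k}\le\frac2{k-1}.$$

Apply this covariance bound to $\{h(S)+h(S^c)\}/2$. Using $m\le2k-1$, we obtain

$$
\mathrm{Var}\langle h(S_a)\rangle\le\Big(\frac1m+\frac2{k-1}\Big)\overline{h^2}\le\frac6m\,\overline{h^2}.\qquad∎
$$
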